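\documentclass[12pt, reqno, a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newenvironment{remark}[1][Remark]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Pd}{\mathcal{P}_d}
\newcommand{\vep}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\underline{Step #1:}\ }
\numberwithin{equation}{section}

\begin{document}

\title[Multicritical fluctuations with few blocks]{Multicritical fluctuations for block spin Ising models with few blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On the critical line of the two-block Ising model the rescaled magnetization has a limit density proportional to $\exp(-x^4/12)$. We ask how many blocks it takes to obtain $\exp(-P)$ for all monic polynomials $P$ of even degree $d$. Using unequal blocks and couplings of both signs, we construct a model with at most $\sqrt{2d}+O(d^{1/3})$ blocks whose magnetization fluctuates on the scale $N^{-1/d}$ and whose critical window contains all these laws. This number is asymptotically optimal: for bounded couplings and fields and blocks of macroscopic size, models with at most $\sqrt{2d}-7/2$ blocks miss almost every $P$.
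\end{abstract}

\maketitle

\section{Introduction}

In \cite{LS} L\"owe and Schubert found the high temperature and the critical fluctuations of the two-block Ising model of Berthet, Rigollet and Srivastava \cite{BRS}. They also suggested two extensions, external fields and blocks of unequal size. This note measures how much richer the critical behaviour becomes when both are admitted, together with $k$ blocks and arbitrary couplings.

We split $\{1,\ldots,N\}$ into blocks $S_1,\ldots,S_k$ of sizes $N_1,\ldots,N_k$. For a real symmetric $k\times k$ matrix $A$ and $h\in\R^k$, let the Gibbs measure on $\{-1,+1\}^N$ be proportional to $e^{-H}$, where
\[
H(\sigma):=-\frac1{2N}\sum_{a,b=1}^k A_{ab}\sum_{i\in S_a}\sum_{j\in S_b}\sigma_i\sigma_j-\sum_{a=1}^k h_a\sum_{i\in S_a}\sigma_i .
\]
We write $m=(m_1,\ldots,m_k)$, with $m_a:=N_a^{-1}\sum_{i\in S_a}\sigma_i$, for the block magnetizations and $\overline m:=N^{-1}\sum_i\sigma_i$ for the total magnetization. If $N_a/N\to\gamma_a>0$, the large deviation rate function of $m$ on $[-1,1]^k$ is, up to an additive constant,
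\begin{equation}\label{F}
F_{\gamma,A,h}(x):=\sum_a\gamma_aI(x_a)-\frac12\sum_{a,b}\gamma_a\gamma_bA_{ab}x_ax_b-\sum_a\gamma_ah_ax_a ,
\end{equation}
where
\begin{equation}\label{I}
I(x):=\frac{1+x}2\log(1+x)+\frac{1-x}2\log(1-x)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)} .
\end{equation}
Our point of departure is the following result.

\begin{theorem}[{\cite[Theorems 1.2 and 1.3]{LS}}]\label{old}
Let $k=2$, $N_1=N_2$, $h=0$, $A_{11}=A_{22}=\beta$ and $A_{12}=\alpha$ with $0\le\alpha<\beta$. If $\alpha+\beta<2$, then $\sqrt N\,m$ is asymptotically Gaussian. If $\alpha+\beta=2$, then $N^{1/4}m_1$ has a limit law with density proportional to $\exp(-x^4/12)$.
\end{theorem}

Gaussian and quartic limit theorems for more general block models are proved in \cite{KLSS} and \cite{KT}, and a growing number of blocks is treated in \cite{JLL}. Limit densities $\exp(-cx^d)$ with $d>4$ go back to Ellis and Newman \cite{EN}, who obtain them by adjusting the law of a single spin. We call $d$ the order of the critical point. For Ising spins, higher orders arise from random fields \cite{AP} and in the two-sublattice metamagnet \cite{KC}. Fedele and Contucci \cite{FC} prove limit theorems for multi-species models whose rate function is assumed to have a degenerate minimum of homogeneous type. If the parameters approach a critical point as $N\to\infty$, terms of lower degree enter the exponent. For a tricritical point such a critical window is described in \cite{CEO}.

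We do not know of an earlier block model whose order grows faster than linearly in $k$. On the other hand, \eqref{F} has about $k^2/2$ parameters, so the heuristic phase rule for multicritical points \cite{Gr} leaves room for orders up to about $k^2/2$. This count says nothing about existence. The parameters must be real, the block sizes positive, and the degenerate point must be a global minimum. We show that the count is nevertheless asymptotically attained.

From now on $d\ge4$ is even. Let $\Pd\cong\R^{d-1}$ be the set of real monic polynomials of degree $d$ with $P(0)=0$, and let $\nu_P$ be the probability measure with density proportional to $e^{-P}$.

\begin{theorem}\label{upper}
There is a universal constant $C$ with the following property. For every even $d\ge4$ there are
\[
k\le\sqrt{2d}+Cd^{1/3},
\]
positive proportions $\gamma_1,\ldots,\gamma_k$, a symmetric matrix $A$, a field $h$ and numbers $a>0$, $b\in\R$ such that, for block sizes $N_j=\gamma_jN+O(1)$:
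\begin{itemize}
\item With the fixed parameters $(A,h)$, the variable $aN^{1/d}(\overline m-b)$ converges in distribution to the law with density proportional to $\exp(-x^d)$.
\item For every $P\in\Pd$ there are $(A_N,h_N,b_N)\to(A,h,b)$ such that, with the parameters $(A_N,h_N)$, the variable $aN^{1/d}(\overline m-b_N)$ converges in distribution to $\nu_P$.
\end{itemize}
One can also achieve $h=h_N=0$, provided that $\overline m$ is replaced by $|\overline m|$.
\end{theorem}

In particular, $k$ blocks support a critical point of order $k^2/2-O(k^{5/3})$.

For the converse, call $P\in\Pd$ \emph{attainable with $k$ blocks} if $\langle c_N,m\rangle+b_N$ converges in distribution to $\nu_P$ for some $c_N\in\R^k$, $b_N\in\R$ and some sequence of $k$-block models in which $N\to\infty$, the parameters $A_N$ and $h_N$ are bounded, and the proportions $N_a/N$ are bounded away from $0$. Nothing is assumed about the number of phases or the degeneracy of the minima.

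\begin{theorem}\label{lower}
The set of $P\in\Pd$ that are attainable with $k$ blocks has Hausdorff dimension at most $k(k+7)/2+2$. In particular, it is a Lebesgue null set if $k\le\sqrt{2d}-7/2$.
\end{theorem}

Hence the least number $\kappa(d)$ of blocks with which all $P\in\Pd$ are attainable satisfies
\[
\sqrt{2d}-\tfrac72<\kappa(d)\le\sqrt{2d}+Cd^{1/3}.
\]

\begin{remark}
The models in Theorem \ref{upper} have very unequal blocks and couplings of both signs. We make no claim for ferromagnets or for equal blocks. Moreover, Theorem \ref{lower} concerns the whole family $\Pd$. It does not exclude that a particular polynomial, such as $x^d$, is attainable with fewer blocks, and we leave this open.
\end{remark}

Several ingredients of the construction are classical. Building a quartic potential out of Curie--Weiss blocks is the idea of Simon and Griffiths \cite{SG}. Extracting monomials from rescaled sigmoids is standard in the theory of neural networks \cite{Pi}. Paterson and Stockmeyer \cite{PS} showed that a polynomial of degree $d$ can be evaluated with $O(\sqrt d)$ non-scalar multiplications. We prove that one multiplication costs a bounded number of blocks, which leads to the order of magnitude $\sqrt d$. The constant $\sqrt2$ needs more, because almost every entry of $A$ must then control a Taylor coefficient of its own. This is achieved in Lemmas \ref{powers} and \ref{family}.

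Section 2 contains the construction on the level of rate functions. In Section 3 we turn it into a limit theorem and prove the lower bound.

\section{Rate functions that can be built from few blocks}

A box is a product of compact intervals of positive length. Convergence in $C^\infty$ means uniform convergence of all derivatives. Let $X$ and $K$ be boxes and let $\Phi$ be continuous on $X\times K$ and smooth on $X^\circ\times K$, where $X^\circ$ is the interior of $X$. We say that $\Phi$ has a \emph{regular minimum} in $x$ if, for every $s\in K$, the function $\Phi(\cdot,s)$ has a unique minimizer $x(s)$, this point lies in $X^\circ$, and the Hessian in $x$ is positive definite there. By the implicit function theorem, $x(s)$ and $\min_x\Phi$ are then smooth.

\begin{lemma}\label{stable}
Let $\Phi$ have a regular minimum.
\begin{enumerate}
\item[(a)] Let $\Phi_n$ be continuous on $X\times K$ and smooth on $X^\circ\times K$. Assume that $\Phi_n\to\Phi$ uniformly, and in $C^\infty$ on compact subsets of $X^\circ\times K$. Then $\Phi_n$ has a regular minimum for large $n$, and $\min_x\Phi_n\to\min_x\Phi$ in $C^\infty(K)$.
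\item[(b)] Let $\min_x\Phi\equiv0$ and let $f$ be smooth on $X\times K$. Then $\lambda\Phi+f$ has a regular minimum for large $\lambda$, and $\min_x(\lambda\Phi+f)\to f(x(s),s)$ in $C^\infty(K)$ as $\lambda\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By compactness there are $\delta,c>0$ such that the balls $B(x(s),\delta)$ stay in a compact subset of $X^\circ$, the Hessian of $\Phi(\cdot,s)$ is at least $c$ on $B(x(s),\delta)$, and $\Phi(x,s)\ge\Phi(x(s),s)+c$ outside this ball. For large $n$, the function $\Phi_n(\cdot,s)$ thus has Hessian at least $c/2$ on the ball and has no minimizer outside it. So its minimum is regular, and the minimizers $x_n(s)$ converge uniformly to $x(s)$. Differentiating $\nabla_x\Phi_n(x_n(s),s)=0$ repeatedly expresses the derivatives of $x_n$ through those of $\Phi_n$ and the inverse Hessian. Hence they converge as well.

(b) By (a), $\Phi+\tau f$ has a regular minimum for small $|\tau|$. Its value $M(s,\tau)$ is smooth in $(s,\tau)$ and vanishes at $\tau=0$. Therefore $M(s,\tau)/\tau\to\partial_\tau M(s,0)=f(x(s),s)$ in $C^\infty(K)$. Take $\tau=1/\lambda$.
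\end{proof}

Two regular minimizations in succession give a regular minimum in both sets of variables. Indeed, the second Hessian is the Schur complement of the first one in the joint Hessian.

We will need families of models, indexed by $\theta=(\theta_0,\ldots,\theta_d)\in\Theta:=[-1,1]^{d+1}$.

\begin{definition}
Let $K\subset\R^r$ be a box. A \emph{$k$-block function} on $K\times\Theta$ is a regular minimum
\begin{equation}\label{block}
f(s,\theta)=\min_{x\in[-1,1]^k}\Big\{\sum_{a=1}^k\gamma_aI(x_a)+q_\theta(x,s)\Big\},
\end{equation}
where the $\gamma_a$ are positive constants and $q_\theta$ is a polynomial of degree at most two in $(x,s)$ whose coefficients are affine in $\theta$. We write $\B_k$ for the class of smooth functions on $\R^r\times\Theta$, with $r$ arbitrary, that are $C^\infty$ limits of $k$-block functions on $K\times\Theta$ for every box $K$.
\end{definition}

The following rules are immediate and will be used without comment. Polynomials of degree at most two belong to $\B_0$. We have $\B_k\subset\B_{k+1}$ and $\B_k+\B_l\subset\B_{k+l}$. Each $\B_k$ is closed under multiplication by positive constants, under affine substitutions in $s$, and under limits in $C^\infty$ on compact sets.

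\begin{lemma}\label{quartic}
Every polynomial of degree at most four in three variables belongs to $\B_{40}$.
\end{lemma}

\begin{proof}
The function $G(s):=-\log\cosh s=\min_x\{I(x)-sx\}$ belongs to $\B_1$. For $v\in\R$ and $\vep\downarrow0$,
\begin{align*}
\vep^{-3}\big(G(v+\vep s)-G(v)-G'(v)\vep s-\tfrac12G''(v)\vep^2s^2\big)&\to\tfrac16G'''(v)s^3,\\
\vep^{-4}\big(G(v+\vep s)+G(v-\vep s)-2G(v)-G''(v)\vep^2s^2\big)&\to\tfrac1{12}G^{(4)}(v)s^4
\end{align*}
in $C^\infty$ on compact sets. With $T=\tanh v$, both $G'''(v)=2T(1-T^2)$ and $G^{(4)}(v)=2(1-3T^2)(1-T^2)$ take both signs. Hence $\pm s^3\in\B_1$ and $\pm s^4\in\B_2$. The cubic and quartic forms in three variables form spaces of dimension $10$ and $15$, and each has a basis of powers of linear forms. So $10+2\cdot15$ blocks suffice.
\end{proof}

A polynomial map $p(s)$ is \emph{computable with $L$ multiplications} if its components are affine functions of $(s,y_1,\ldots,y_L)$, where each $y_j$ is the product of two affine functions of $(s,y_1,\ldots,y_{j-1})$.

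\begin{lemma}\label{mult}
If $f\in\B_k$ and $p$ is computable with $L$ multiplications, then $f(p(s),\theta)\in\B_{k+41L}$. In particular, every polynomial of degree $D$ in one variable belongs to $\B_{82\lceil\sqrt{D+1}\rceil}$.
\end{lemma}

\begin{proof}
We may substitute $y_L,\ldots,y_1$ one after the other. It is thus enough to show that $f(s,y,\theta)\in\B_k$ implies $f(s,\alpha(s)\beta(s),\theta)\in\B_{k+41}$ for affine functions $\alpha,\beta$.

Fix a box $K$ and $R>\max_K|\alpha\beta|$. By Lemma \ref{quartic},
\[
f(s,y,\theta)+\lambda\big(y-\alpha(s)\beta(s)\big)^2\in\B_{k+40}.
\]
By Lemma \ref{stable}(b), its minimum $M_\lambda(s,\theta)$ over $|y|\le R$ is regular for large $\lambda$ and converges to $f(s,\alpha(s)\beta(s),\theta)$ in $C^\infty(K\times\Theta)$. For fixed large $\lambda$, approximate the displayed function on $K\times[-R,R]\times\Theta$ by $(k+40)$-block functions $f_n$. By Lemma \ref{stable}(a),
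\[
\min_{|y|\le R}\big\{f_n(s,y,\theta)+n^{-1}I(y/R)\big\}
\]
is regular for large $n$ and converges to $M_\lambda$. It is a $(k+41)$-block function, the new block variable being $y/R$. This proves the first claim.

For the second claim we use the scheme of \cite{PS}. Put $u=\lceil\sqrt{D+1}\rceil$, compute $s^2,\ldots,s^u$, and apply Horner's rule in $s^u$ with coefficients that are polynomials of degree less than $u$. This takes at most $2u$ multiplications.
\end{proof}

By Lemma \ref{mult}, the powers $z,\ldots,z^\ell$ would cost about $41\ell$ blocks. The next lemma lowers the price to $\ell+O(\sqrt\ell)$ and still lets us couple all powers in pairs.

\begin{lemma}\label{powers}
Let $Q_\theta$ be a polynomial of degree at most two in the variables $w_{a,i}$, $1\le a\le g$, $1\le i\le\ell$, with coefficients affine in $\theta$. Let $f(z,\theta)$, $z\in\R^g$, be obtained by setting $w_{a,i}=z_a^i$. Then $f\in\B_k$ for $k=g\ell+82g\lceil\sqrt{2\ell+2}\,\rceil$.
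\end{lemma}

\begin{proof}
All error terms refer to $\vep\downarrow0$ with $g,\ell,Q$ fixed, and hold for every derivative on compact sets. Choose $v\in\R$ such that $c_i:=\tanh^{(i)}(v)/i!\ne0$ for $1\le i\le\ell$. For $t\in\R$ and $1\le j\le\ell$ put
\[
\xi_j(t):=\tanh(v+j\vep t)=\tanh v+\sum_{i=1}^\ell j^ic_i\vep^it^i+O(\vep^{\ell+1}).
\]
The matrix $(j^i)_{1\le i,j\le\ell}$ is invertible. So there is an affine map $W_\vep:\R^\ell\to\R^\ell$, whose linear part has norm $O(\vep^{-\ell})$, with
\begin{equation}\label{W}
W_\vep\xi(t)=(t,t^2,\ldots,t^\ell)+O(\vep).
\end{equation}
For $x=(x_{a,j})\in\R^{g\ell}$ we apply $W_\vep$ to each of the $g$ rows. Set $\gamma:=\vep^{-2\ell-1}$ and
\begin{equation}\label{feps}
f_\vep(z,\theta):=\min_{x\in[-1,1]^{g\ell}}\Big\{\gamma\sum_{a,j}\big[I(x_{a,j})-(v+j\vep z_a)x_{a,j}\big]+Q_\theta(W_\vep x)\Big\}.
\end{equation}
Since $I''\ge1$, the Hessian in $x$ is at least $\gamma-O(\vep^{-2\ell})>0$ on the whole open cube. Since $I'(\pm1)=\pm\infty$, the minimizer is interior. Thus $f_\vep$ is a $g\ell$-block function on every box when $\vep$ is small.

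Let $R_\vep(t):=\sum_j\log\cosh(v+j\vep t)$. We claim that
\begin{equation}\label{claim}
f_\vep(z,\theta)+\gamma\sum_aR_\vep(z_a)\to f(z,\theta)
\end{equation}
in $C^\infty$ on compact sets. Write $\xi_{a,j}=\xi_j(z_a)$ and substitute $x=\xi+\gamma^{-1/2}y$. We have $I'(\xi_{a,j})=v+j\vep z_a$ and $\log\cosh s=s\tanh s-I(\tanh s)$. So after adding $\gamma\sum_aR_\vep(z_a)$, the expression minimized in \eqref{feps} becomes
\[
\sum_{a,j}y_{a,j}^2\int_0^1(1-u)\,I''\big(\xi_{a,j}+u\gamma^{-1/2}y_{a,j}\big)\,du+Q_\theta\big(W_\vep(\xi+\gamma^{-1/2}y)\big).
\]
By \eqref{W} and $\vep^{-\ell}\gamma^{-1/2}=\vep^{1/2}$, this converges to $\frac12I''(\tanh v)|y|^2+f(z,\theta)$. By Lemma \ref{stable}(a), its minimum over $y\in[-1,1]^{g\ell}$ is interior and converges to $f$. By convexity it is the global minimum. This proves \eqref{claim}.

Finally, let $T_\vep$ be the Taylor polynomial of $R_\vep$ of degree $2\ell+1$ at $0$. Then $\gamma(R_\vep-T_\vep)=O(\vep)$, so \eqref{claim} also holds with $T_\vep$ in place of $R_\vep$. Each $\gamma T_\vep(z_a)$ is a polynomial in a single variable. By Lemma \ref{mult} it costs at most $82\lceil\sqrt{2\ell+2}\,\rceil$ blocks.
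\end{proof}

\begin{lemma}\label{family}
There are distinct positive integers $e_0,\ldots,e_d$ such that
\[
f(t,\theta):=\sum_{n=0}^d\theta_n(1+t)^{e_n}
\]
belongs to $\B_k$ for some $k\le\sqrt{2d}+O(d^{1/3})$.
\end{lemma}

\begin{proof}
Take $g:=\lceil d^{1/6}\rceil+1$ and $\ell:=\lceil\sqrt{2(d+1)}/(g-1)\rceil$. The number of products $w_{a,i}w_{b,j}$ with $a<b$ is $\binom g2\ell^2\ge d+1$. Select $d+1$ of them, and let $Q_\theta$ be their linear combination with coefficients $\theta_0,\ldots,\theta_d$.

Let $M$ be the power of $2$ with $\ell<M\le2\ell$. In the function of Lemma \ref{powers} substitute $z_a=(1+t)^{M^{a-1}}$, which takes at most $g\log_2M$ squarings. The product $w_{a,i}w_{b,j}$ turns into $(1+t)^e$ with $e=iM^{a-1}+jM^{b-1}$. These exponents are distinct because their expansions in base $M$ are. By Lemmas \ref{mult} and \ref{powers}, the number of blocks is $g\ell+O(g\sqrt\ell)=\sqrt{2d}+O(d^{1/3})$.
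\end{proof}

\section{Proof of Theorems \ref{upper} and \ref{lower}}

Both proofs start by replacing the law of $m$ with a continuous one. Let $\mathcal K_R$ be the compact set of parameters $\Lambda=(\gamma,A,h)$ with $\sum_a\gamma_a=1$, $\gamma_a\ge1/R$ and $|A_{ab}|,|h_a|\le R$. Put $\overline F_\Lambda:=F_\Lambda-\min F_\Lambda$ and $w(x):=\prod_a(1-x_a^2)^{-1/2}$. Fix any $r$ with $\tanh(2R)<r<1$, and let $\chi_{N,\Lambda}$ be the probability measure on $[-r,r]^k$ with density proportional to $w\,e^{-N\overline F_\Lambda}$.

\begin{lemma}\label{stirling}
Let $\Lambda_N=((N_a/N)_a,A_N,h_N)\in\mathcal K_R$, and let $U$ be uniform on $\prod_a[-1/N_a,1/N_a]$ and independent of $m$. Then the total variation distance between the law of $m+U$ and $\chi_{N,\Lambda_N}$ tends to $0$. Moreover, if $\langle c_N,m\rangle+b_N$ is tight, then $|c_N|=o(N)$.
\end{lemma}

\begin{proof}
All constants are uniform in $\Lambda\in\mathcal K_R$. A minimizer of $F_\Lambda$ solves $x_a=\tanh(\sum_bA_{ab}\gamma_bx_b+h_a)$, so $|x_a|\le\tanh(2R)$. Fix $r'\in(\tanh(2R),r)$. By compactness, $\overline F$ is bounded away from $0$ outside $[-r',r']^k$. Inside this cube $|\nabla\overline F|^2\le C\overline F$, because $\overline F$ is nonnegative and has bounded second derivatives on $[-r,r]^k$.

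The probability of $\{m=x\}$ is proportional to
\[
e^{-N\overline F(x)}\prod_a2^{-N_a}\binom{N_a}{N_a(1+x_a)/2}e^{N_aI(x_a)} .
\]
The product is always at most $1$. By Stirling's formula it equals $(1+O(1/N))\,w(x)\prod_a(2/(\pi N_a))^{1/2}$ on $[-r,r]^k$.

Call a lattice point good if $\overline F\le N^{-1/2}$ there. Within distance $O(1/N)$ of a good point, $N\overline F$ varies by $O(N^{-1/4})$. On the cells centred at good points, the two densities therefore agree up to a common constant and a factor $1+o(1)$. A cell that contains a minimizer is among them, and $N\overline F=O(1)$ on it. Hence the remaining cells have mass at most $N^Ce^{-\sqrt N}$ under both laws. This gives the first claim.

The same estimates show that a shift of $m_a$ by $2/N_a$ changes the law of $m$ by $o(1)$ in total variation. So the law of $\langle c_N,m\rangle+b_N$ is asymptotically invariant under every fixed integer multiple of the shift $2c_{N,a}/N_a$. Tightness forces $c_{N,a}/N_a\to0$.
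\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
We first turn the approximation of Lemma \ref{family} into an exact multicritical point. Then we compute the limit laws, and finally we remove the field.

\step1 Let $f$ and $k$ be as in Lemma \ref{family}. For a function $\psi$ of one variable, let $\mathcal J\psi\in\R^{d+1}$ be the vector of its Taylor coefficients of orders $0,\ldots,d$ at the origin. The map $\theta\mapsto\mathcal Jf(\cdot,\theta)$ is linear with matrix $\big(\binom{e_n}i\big)_{i,n}$. Since $\binom ei$ is a polynomial of exact degree $i$ in $e$, this matrix is row equivalent to a Vandermonde matrix and hence invertible. So there is $\theta^\circ$ in the interior of $\Theta$ with
\[
f(t,\theta^\circ)=\eta t^d+O(t^{d+1}),\qquad\eta>0 .
\]
Fix $\rho>0$ such that $\partial_t^df(t,\theta^\circ)>0$ for $|t|\le\rho$. Choose $k$-block functions $f_n(u,\theta)$ that converge to $f(\rho u,\theta)$ in $C^\infty([-1,1]\times\Theta)$, and set
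\[
\varphi_n(u,\theta):=f_n(u,\theta)+n^{-1}I(u).
\]
The maps $\theta\mapsto\mathcal J\varphi_n(\cdot,\theta)$ converge in $C^1(\Theta)$ to an invertible linear map, which sends $\theta^\circ$ to $(0,\ldots,0,\eta\rho^d)$. By the contraction principle, for large $n$ they take exactly this value at points $\theta^n\to\theta^\circ$, and their derivative at $\theta^n$ is invertible. For large $n$ we also have $\partial_u^df_n(\cdot,\theta^n)>0$ on $[-1,1]$. Moreover $I^{(d)}\ge0$ by \eqref{I}, since $d$ is even.

Fix such an $n$ and put $\theta^*:=\theta^n$. Insert \eqref{block} into $\varphi_n$ and divide by the sum of all coefficients of $I$. This gives a function
\[
\varphi(u,\theta)=\min_{x\in[-1,1]^k}\Phi_\theta(u,x),\qquad
\Phi_\theta(u,x)=\gamma_0I(u)+\sum_{j=1}^k\gamma_jI(x_j)+q_\theta(x,u),
\]
with $\gamma_0+\cdots+\gamma_k=1$ and a regular minimizer $x(u,\theta)$. Up to an additive constant, $\Phi_\theta$ is the function \eqref{F} of a model with $k+1$ blocks. Its proportions do not depend on $\theta$, and its parameters $A(\theta),h(\theta)$ are affine in $\theta$. There are $c,c'>0$ and an open neighbourhood $\Theta^*$ of $\theta^*$ such that:
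\begin{enumerate}
\item[(A)] $\theta\mapsto\mathcal J\varphi(\cdot,\theta)$ is a diffeomorphism of $\Theta^*$ onto an open set and maps $\theta^*$ to $(0,\ldots,0,c)$;
\item[(B)] $\partial_u^d\varphi\ge c'd!$ on $(-1,1)\times\Theta^*$.
\end{enumerate}
Since $I$ is even, we may replace any $x_j$ by $-x_j$. So we may assume that $\partial_ux_j(0,\theta^*)\ge0$ for all $j$, and then
\[
v:=\gamma_0+\sum_{j\ge1}\gamma_j\,\partial_ux_j(0,\theta^*)>0 .
\]

\step2 Let $P(y)=y^d+\sum_{i<d}p_iy^i\in\Pd$. By (A), for large $N$ there is $\theta_N\in\Theta^*$ such that the Taylor coefficients of $\varphi(\cdot,\theta_N)$ are $p_i(cN)^{i/d}/N$ for $i<d$, and $c$ for $i=d$. We have $\theta_N\to\theta^*$, and $\theta_N=\theta^*$ if $P(y)=y^d$. Take $A_N=A(\theta_N)$ and $h_N=h(\theta_N)$. Taylor's formula and (B) give
\begin{equation}\label{taylor}
\begin{aligned}
N\varphi\big((cN)^{-1/d}y,\theta_N\big)&\to P(y),\\
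N\varphi\big((cN)^{-1/d}y,\theta_N\big)&\ge\frac{c'}c\,y^d+\sum_{i<d}p_iy^i\qquad\text{for }|y|<(cN)^{1/d}.
\end{aligned}
\end{equation}

Apply Lemma \ref{stirling} with $r$ so close to $1$ that $x(u,\theta)\in(-r,r)^k$ for all $(u,\theta)\in[-1,1]\times\Theta$. Because $N_j=\gamma_jN+O(1)$, the density of $\chi_{N,\Lambda_N}$ is proportional to $w_N\,e^{-N\Phi_{\theta_N}}$, where the functions $\log w_N$ are uniformly bounded and uniformly Lipschitz. By regularity and compactness,
\[
\Phi_\theta(u,x)-\varphi(u,\theta)\ge c''|x-x(u,\theta)|^2
\]
for some $c''>0$. So Laplace's method applies to the integral over $x$, uniformly in $u$. It shows that $x-x(u,\theta_N)$ is of order $N^{-1/2}$ in probability. It also shows that the density of $u$ on $[-r,r]$ is proportional to
\[
(1+o(1))\,\frac{w_N(u,x(u,\theta_N))}{\sqrt{\det\nabla_x^2\Phi_{\theta_N}(u,x(u,\theta_N))}}\;e^{-N\varphi(u,\theta_N)} .
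\]
The fractions are equicontinuous in $u$ and lie between two positive constants. By \eqref{taylor} and dominated convergence, $(cN)^{1/d}u$ converges in distribution to $\nu_P$.

Put $b_N:=\sum_{j\ge1}\gamma_jx_j(0,\theta_N)$. Expanding $x(u,\theta_N)$ at $u=0$ gives
\[
\gamma_0u+\sum_{j\ge1}\gamma_jx_j=b_N+vu+o(N^{-1/d})\quad\text{in probability}.
\]
At $(u,x)=m+U$ the left hand side equals $\overline m+O(1/N)$. Both assertions of the theorem follow with $a=c^{1/d}/v$.

\step3 Let $m^+$ be the positive solution of $y=\tanh(2y)$. It exceeds $1/2$ and is the unique, non-degenerate minimizer of $I(y)-y^2$ on $[0,1]$. Let $W(y)$ be this function minus its minimum. Consider one of the functions $f_n$ of Step 1, written as in \eqref{block}, and let $\hat q_\theta$ be the homogeneous quadratic form with $\hat q_\theta(x,u,1)=q_\theta(x,u)$. Set
\[
\hat f_n(u,\theta):=\min_{y\in[0,1],\,x\in[-1,1]^k}\Big\{\lambda W(y)+\sum_{j}\gamma_jI(x_j)+\hat q_\theta(x,u,y/m^+)\Big\}.
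\]
By Lemma \ref{stable}(a), the minimum in $x$ is regular for $y$ in a small compact interval $Y\subset(1/2,1)$ around $m^+$. For large $\lambda$ all minimizers have $y\in Y$. By Lemma \ref{stable}(b), the joint minimum is then regular, and $\hat f_n\to f_n$ in $C^\infty$ as $\lambda\to\infty$.

Choose $\lambda=\lambda_n$ so large that $\hat f_n$ still converges to $f(\rho u,\theta)$ and that the new block carries at least $3/4$ of the total weight $\lambda+n^{-1}+\sum_j\gamma_j$. Step 1 applies to $\hat f_n$. It yields a model with $k+2$ blocks and $h(\theta)=0$, as no linear terms are left.

The law $\chi_{N,\Lambda_N}$ is now invariant under a global change of sign. To find the limit law of $|\overline m|$ we may therefore restrict it to the half-space over which we minimized, where Step 2 applies. Whatever signs were changed in Step 1, $|b_N|\ge\frac34\cdot\frac12-\frac14>0$. So on this half-space $|\overline m|-|b_N|=\operatorname{sgn}(b_N)(\overline m-b_N)$ with probability tending to one. If the sign is negative, we run Step 2 with $P(-y)$ in place of $P(y)$. This proves the last assertion, with centring $|b_N|$.
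\end{proof}

The difficulty in Theorem \ref{lower} is that limits of a smooth family with few parameters can fill a set of much larger dimension. To exclude this we use o-minimality. We call a set or function \emph{subanalytic} if it is globally subanalytic, that is, definable in the real field with restricted analytic functions. We call it \emph{definable} if the unrestricted exponential function may be used too. The following facts are known.

\begin{enumerate}
\item[(F1)] The definable sets form an o-minimal structure \cite{DM}. Hence, for a definable family of functions $H_\omega$ on $(0,\infty)$, there are an integer $B$ and definable functions $0=s_0(\omega)\le\cdots\le s_B(\omega)<s_{B+1}=\infty$ such that $H_\omega$ is monotone on each interval $(s_j,s_{j+1})$.
\item[(F2)] The volume of the members of a subanalytic family of bounded sets is a polynomial in finitely many positive subanalytic functions of the parameter and their logarithms \cite{CLR}.
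\item[(F3)] If $g(\omega,s)$ is subanalytic and $s$ is real, the domain splits into finitely many subanalytic cells. On each cell whose fibres over $\omega$ are intervals, $g=\alpha(\omega)|s-\sigma(\omega)|^q\,U(\omega,s)$, with $q$ rational and $U$ between two positive constants \cite{LR}.
\item[(F4)] A definable family of sets with $p$ real parameters cuts out at most $Cn^p$ subsets of any set of $n\ge1$ points, where $C$ depends only on the family \cite[Theorem 1.1]{ADHMS}.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{lower}]
Put $p:=k(k+7)/2+2$. The Hausdorff dimension of a countable union is the supremum of the dimensions, so we may fix $R$ and consider only parameters in $\mathcal K_R$. Write $\omega=(\Lambda,N,c,b)$, where now $N\ge1$ is real, $c\in\R^k$ and $b\in\R$. The number of free coordinates of $\omega$ is
\[
(k-1)+\tfrac12k(k+1)+k+1+k+1=p-1 .
\]
For $s>0$ and $y\in\R$ let
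\[
V_\omega(s,y):=\int_{[-r,r]^k}\mathbf 1\big\{N\overline F_\Lambda(x)\le s,\ \langle c,x\rangle+b\le y\big\}\,w(x)\,dx ,
\]
and let $V_\omega(s)>0$ be the same integral without the second condition. By Fubini's theorem, the distribution function of $\langle c,x\rangle+b$ under $\chi_{N,\Lambda}$ is
\begin{equation}\label{G}
G_\omega(y)=\frac1{Z_\omega}\int_0^\infty e^{-s}V_\omega(s,y)\,ds,\qquad Z_\omega:=\int_0^\infty e^{-s}V_\omega(s)\,ds .
\end{equation}
Both $V_\omega(s,y)$ and $V_\omega(s)$ are volumes of regions under the graph of $w$. These regions form subanalytic families, because $I$ is analytic near $[-r,r]$. So (F2) applies, and both functions are definable. We do not claim that $G_\omega$ is definable. Instead we bound the metric entropy of this family. No constant below depends on $\omega$.

\step1 Call a family $g(\omega,s)$ \emph{moderate} if there is $C$ such that, for every $\omega$, every bounded interval $J\subset(0,\infty)$ contains an interval of length $|J|/C$ on which $\sup|g|\le C\inf|g|$.

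Subanalytic families are moderate. Indeed, by (F3) a fixed fraction of $J$ is an interval inside the fibre of one cell. On the outer third of this interval that is farther from $\sigma(\omega)$, the quantity $|s-\sigma(\omega)|$ varies by a factor of at most $3$.

The family $V_\omega(s)$ is moderate as well. By (F2) it is a polynomial in $g_i$ and $\log g_i$, for finitely many positive subanalytic functions $g_i(\omega,s)$. Treating the $g_i$ one after the other, we find $J'\subset J$ with $|J'|\ge|J|/C$ and numbers $\alpha_i>0$ such that $g_i/\alpha_i\in[1/C,C]$ on $J'$. There
\[
\log g_i=\lambda_i+\log(g_i/\alpha_i),\qquad\lambda_i=\log\alpha_i ,
\]
and the restriction of the logarithm to $[1/C,C]$, extended by zero, is subanalytic. Regard the $\alpha_i$ and $\lambda_i$ as additional free parameters. Then $V_\omega$ agrees on $J'$ with a member of one fixed subanalytic family. That family is moderate, which proves the claim.

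\step2 Let $\psi_\omega(s):=e^{-s}V_\omega(s)/Z_\omega$. Since $V_\omega$ is nondecreasing, $Z_\omega\ge e^{-s}V_\omega(s)$, that is, $\psi_\omega\le1$. Apply (F1) to $H_\omega(s):=e^{-s/2}V_\omega(s)$. We claim that
\begin{equation}\label{envelope}
\psi_\omega(s)\le C_0e^{-(s-s_j)/2}\qquad\text{for }s_j<s<s_{j+1}.
\end{equation}
Suppose first that $H_\omega$ is nonincreasing on this interval. Then $\psi_\omega(s)\le e^{-(s-s')/2}\psi_\omega(s')\le e^{-(s-s')/2}$ for $s_j<s'<s$, and we let $s'\downarrow s_j$. If $H_\omega$ is nondecreasing, then $V_\omega$ grows by a factor of at least $e^{L/2}$ over each subinterval of length $L$. By Step 1 the length $s_{j+1}-s_j$ is then bounded by a constant, and \eqref{envelope} follows from $\psi_\omega\le1$.

\step3 Fix $y_1,\ldots,y_{d-1}\in\R$ and put $\mathbf G_\omega:=(G_\omega(y_l))_{l}$. For $Z>0$ let $E(\omega,Z)$ be the set of all $(j,l,s,t)\in\{0,\ldots,B\}\times\{1,\ldots,d-1\}\times\R^2$ with
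\[
0<s<s_{j+1}-s_j\qquad\text{and}\qquad0<t<Z^{-1}e^{-(s_j+s)}\,V_\omega(s_j+s,y_l).
\]
This is a definable family with $p$ parameters. Use counting measure in $(j,l)$ and Lebesgue measure in $(s,t)$. By \eqref{envelope}, all the sets $E(\omega,Z_\omega)$ lie in
\[
\Omega:=\{(j,l,s,t):s>0,\ 0<t<C_0e^{-s/2}\},
\]
which has finite measure $|\Omega|$. By \eqref{G}, $G_\omega(y_l)$ is the measure of the part of $E(\omega,Z_\omega)$ with second coordinate $l$.

We now use Dudley's sampling argument \cite{Du}. Suppose that $M\ge2$ of the vectors $\mathbf G_\omega$ have pairwise distance at least $\vep$ in the maximum norm. The corresponding sets have pairwise symmetric differences of measure at least $\vep$. Take $n=\lceil2|\Omega|\vep^{-1}\log M\rceil$ independent uniform points in $\Omega$. They miss a given symmetric difference with probability at most $M^{-2}$, so with positive probability they hit all of them. By (F4),
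\[
M\le C(\vep^{-1}\log M)^p .
\]
Hence $M\le C_\delta\vep^{-p-\delta}$ for every $\delta>0$, and the closure of the set of all $\mathbf G_\omega$ has Hausdorff dimension at most $p$.

\step4 Let $\Psi(P):=\big(\nu_P((-\infty,y_l])\big)_l$. If $P$ is attainable with parameters in $\mathcal K_R$, then $\Psi(P)$ lies in this closure. This follows from Lemma \ref{stirling}, whose second part shows that $\langle c_N,U\rangle\to0$.

The derivative of $\nu_P((-\infty,y])$ with respect to the $i$-th coefficient of $P$ is
\[
-\int_{-\infty}^y\Big(x^i-\int z^i\,\nu_P(dz)\Big)\nu_P(dx),\qquad1\le i\le d-1 .
\]
Differentiating in $y$ shows that these $d-1$ functions of $y$ are linearly independent. Given $P_0\in\Pd$, we can thus choose $y_1,\ldots,y_{d-1}$ so that $\Psi$ is a diffeomorphism near $P_0$. By Step 3, the attainable polynomials near $P_0$ form a set of dimension at most $p$. Countably many such neighbourhoods cover $\Pd$, which proves the first assertion.

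Finally, $k\le\sqrt{2d}-7/2$ gives $2p=k^2+7k+4<2d-8$. So $p<d-1$, and the attainable polynomials form a null set.
\end{proof}

\end{document}
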